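# Online Planning with Faulty Value Functions: A Threshold Theorem for Lookahead

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for lookahead policies require a value function that is optimistic everywhere or accurate everywhere. We study value functions that are arbitrarily wrong at each state with probability $q$. The usual lookahead backup amplifies such faults. We introduce *quantile lookahead*, a backup that corrects them, and determine the fault rate up to which correction is possible.

Let $q_c(A)<1/2$ solve $(1-2q)\ln\frac{1-q}{q}=\ln A$. If $q<q_c(A)$, then in every MDP with $A$ actions and horizon $H$, a lookahead of $O(\log(H/\epsilon))$ steps gives an $\epsilon$-optimal policy. It uses $\mathrm{poly}(H/\epsilon)$ simulator calls, regardless of the number of states. If $q>q_c(A)$, every planner needs $e^{\Omega(H)}$ calls. Below the threshold, the value error of quantile lookahead decays exponentially in the depth, with the best possible exponent. For evaluating two-player games, we show that the threshold is $4Aq(1-q)=1$. Finally, we obtain a version of Real Time Dynamic Programming that needs optimism only once every $h$ steps along optimal trajectories.

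## 1 Introduction

A lookahead policy plans $h$ steps with a model and trusts a value function for the rest of the horizon. Efroni, Ghavamzadeh and Mannor [12] quantified what the depth $h$ buys in a finite-horizon MDP. Their algorithm $h$-RTDP extends Real Time Dynamic Programming (RTDP) [3]. If the initial values are optimistic, its regret bound scales as $1/h$. If every value update errs by at most $\epsilon_V$, its asymptotic loss per episode is at most $2H\epsilon_V/h$, as for approximate dynamic programming [6]. Both hypotheses concern every state, and one badly wrong value can void them. A learned value function may well be accurate at most states and far off at the others.

For such a value function, deeper search can make matters worse. The search frontier contains many wrong values, and maximization selects them. This *lookahead pathology* was discovered in game trees with independent evaluation errors [4, 17, 19], and it also occurs in single-agent search [8]. It raises a basic question: when can lookahead repair a value function, and how quickly?

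We answer this question for faults that occur at random states and have arbitrary size. In Section 3 we introduce quantile lookahead. It consults the value function at every depth and discards a prescribed number of high and low values along each trajectory. It is defined by a stopping game, which keeps it unbiased under stochastic transitions.

Section 4 contains the main result, a threshold theorem. Planning has polynomial cost when the fault rate is below $q_c(A)$, and exponential cost when it is above. With two actions, 22% of the values may be arbitrarily wrong, and the loss still vanishes exponentially in $h$. In Section 5 we show that no other use of the same lookahead achieves a better error exponent, and we find the threshold and exponent for two-player games. In Section 6 we relax the optimism assumption of RTDP.

The closest earlier results concern deterministic search. Arias-Castro et al. [1] found the threshold for detecting one hidden path in a tree of noisy observations. The constant $q_c$ is the Bernoulli form of that threshold, and our hard instance is a hidden path. What is new is that this rate can be tolerated in *every* MDP, with real-valued rewards, stochastic transitions and adversarial fault values. Search for a single goal with permanently wrong advice is studied in [2, 7]. Delcher and Kasif [9] proposed combining evaluations from several depths of a game tree by Bayesian inference. Rohatgi et al. [21] show that backtracking prevents error amplification in value-guided sampling with deterministic transitions. For general MDPs, $L_p$ bounds [16] replace the largest error by an average, but they do not vanish at a fixed fault rate.

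## 2 Preliminaries

**Finite-Horizon MDPs.** We consider a finite MDP with horizon $H$, $A\ge2$ actions, rewards $r(s,a)\in[0,1]$ and transitions $p(\cdot|s,a)$. A state includes its time step, so $\mathcal S=\mathcal S_1\cup\dots\cup\mathcal S_H$. After step $H$, the process runs through dummy states where all rewards and values are zero.

The optimal value satisfies $V^*=TV^*$, where $TV(s)=\max_a\{r(s,a)+p(\cdot|s,a)V\}$. Let $Q^*$ be the optimal action value, and fix a deterministic optimal policy $\pi^*$. Write $P^+f(s)=\max_a p(\cdot|s,a)f$ and $P^-f(s)=p(\cdot|s,\pi^*(s))f$. For every $V$,

$$TV-V^*\le P^+(V-V^*),\qquad V^*-TV\le P^-(V^*-V).\tag{1}$$

**Faulty Value Functions.** The planner is given $\hat V:\mathcal S\to[0,H]$. For a tolerance $\epsilon_V\ge0$, let

$$B^+=\{s:\hat V(s)>V^*(s)+\epsilon_V\},\qquad B^-=\{s:\hat V(s)<V^*(s)-\epsilon_V\}.$$

The states in $B=B^+\cup B^-$ are *faulty*. The function $\hat V$ is random but is drawn only once, so evaluating a state again does not help.

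**Assumption 1 (Fault Rate $q$).** $\Pr(F\subseteq B)\le q^{|F|}$ for every set $F$ containing at most one state from each time step.

The assumption holds if states are corrupted independently with probability $q$, and an adversary who sees all the corrupted states then chooses their values. It also allows arbitrary dependence within a time step. We call $\hat V$ *stagewise independent* if its restrictions to $\mathcal S_1,\dots,\mathcal S_H$ are independent.

**Planners and Loss.** A simulator call at a previously seen state $s$ and an action $a$ returns $r(s,a)$, a sample $s'\sim p(\cdot|s,a)$, and $\hat V(s')$. For a fixed initial state $s_1$, we define $\mathrm{Loss}=V^*(s_1)-\mathbb E\sum_{t=1}^H r(s_t,a_t)$. The expectation includes $\hat V$.

**The Threshold.** For $q\in(0,1/2)$, let $\lambda=\ln\frac{1-q}{q}$. The function $(1-2q)\lambda$ decreases from $\infty$ to $0$, and $q_c(A)$ is the point where it equals $\ln A$. We have $q_c(2)\approx0.223$, and $q_c(A)\sim1/A$ for large $A$. Let $\mathrm{kl}$ be the binary relative entropy. For $q<q_c(A)$, set

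$$\alpha=\frac12\Big(1-\frac{\ln A}{\lambda}\Big)\in\Big(q,\frac12\Big),\qquad\gamma=\mathrm{kl}(\alpha,q)>0.\tag{2}$$

Since $\mathrm{kl}(1-\alpha,q)-\mathrm{kl}(\alpha,q)=(1-2\alpha)\lambda$, this choice gives

$$\mathrm{kl}(1-\alpha,q)=\gamma+\ln A.\tag{3}$$

## 3 Quantile Lookahead

Consider an $A$-ary tree without rewards, in which $\hat V$ equals $1$ at each state independently with probability $q$ and equals $0$ otherwise. The standard backup $T^h\hat V$ is wrong at the root with probability $1-(1-q)^{A^h}$. Taking the median of $T\hat V,\dots,T^h\hat V$ therefore fails too.

One could instead take a median along each trajectory and then average. This is biased even without faults. If the value starts at $1/4$ and then twice doubles or drops to zero with equal probability, the expected median of the three values is $3/16$.

We replace the median by a stopping game in the sense of Dynkin [11]. At each state, the planner either passes or offers to stop and collect $\hat V$. An opponent may refuse an offer. If the game goes on, the planner takes an action and collects its reward. The opponent may refuse $i$ times, and the planner may pass $j$ times. The value of this game is the *quantile lookahead*

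$$W_{i,j}=\max\big\{TW_{i,j-1},\ \min\{\hat V,\ TW_{i-1,j}\}\big\},\qquad i,j\ge0,\tag{4}$$

with the conventions $TW_{i,-1}=-\infty$ and $TW_{-1,j}=+\infty$. In particular, $W_{0,0}=\hat V$. On a deterministic chain without rewards, $W_{i,j}$ reads $i+j+1$ values and discards the $i$ largest and the $j$ smallest. The proofs for this section are in Appendix A.

**Lemma 1.** For all $i,j\ge0$, quantile lookahead is (i) Bounded: $|W_{i,j}-V^*|\le H$, and (ii) Interlacing: $TW_{i,j-1}\le W_{i,j}\le TW_{i-1,j}$.

Consider the first $i+j+1$ states of a trajectory from $s$, including $s$ itself. Let $\Phi_{i,j}(s)$ be the largest probability, over all history-dependent policies, that more than $i$ of them lie in $B^+$. Let $\Psi_{i,j}(s)$ be the probability under $\pi^*$ that more than $j$ of them lie in $B^-$.

**Theorem 2 (Error Correction).** For every fixed $\hat V$ and all $i,j\ge0$,

$$-\epsilon_V-H\Psi_{i,j}\ \le\ W_{i,j}-V^*\ \le\ \epsilon_V+H\Phi_{i,j}.$$

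*Proof sketch.* The opponent can refuse exactly at the overestimated states. The planner can follow $\pi^*$ and pass exactly at the underestimated states. Each strategy bounds the value of the game by optional stopping, unless its budget runs out. The strategies use the unknown set $B$, but the value of the game is computed without it.

**Remark 1 (Adversarial Faults).** Suppose that any $2k+1$ consecutive states of any trajectory include at most $k$ faulty ones. Then $|W_{k,k}-V^*|\le\epsilon_V$ everywhere. A shorter window cannot achieve this: on a chain, $k$ zeros and $k$ ones are consistent with both $V^*=0$ and $V^*=1$.

**Remark 2 (Computational Complexity).** With $h=i+j+1$, recursion (4) stores at most $h$ numbers per reachable state. The Forward-Backward DP of [12] thus computes it at $O(h)$ times the cost of a standard $h$-step lookahead.

## 4 Planning with a Faulty Value Function

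In Sections 4.1 and 4.2, Assumption 1 holds with $q<q_c(A)$. For a depth $h\ge1$, we write

$$W=W_{i,j},\qquad j=\lfloor\alpha h\rfloor,\qquad i=h-1-j.\tag{5}$$

The budgets are unequal because overestimates matter along every action sequence, while underestimates matter only along $\pi^*$. The proofs are in Appendices B and C.

### 4.1 Correcting the Values

**Theorem 3 (Accuracy of Quantile Lookahead).** For every state $s$,

$$\mathbb E\big(|W(s)-V^*(s)|-\epsilon_V\big)_+\le2He^{-\gamma h}.$$

The bound depends neither on the number of states nor on the number of successors of a state.

### 4.2 Acting on the Corrected Values

Theorem 3 concerns a state chosen in advance. The states an agent visits depend on $\hat V$, and tiny errors can steer a greedy agent, through nearly tied actions, toward a rare region where correction fails. We limit this effect by randomizing the action, as is done in adaptive data analysis [10].

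Let $m=h$ if $\hat V$ is stagewise independent, and $m=H$ otherwise. Set

$$\kappa=\epsilon_V+He^{-\gamma h/4},\qquad\eta=\frac{4m\kappa}{\gamma h},\qquad C=2+\frac{4m\ln A}{\gamma h}.$$

> **Algorithm 1: Quantile Lookahead Policy ($h$-QL)**
>
> For $t=1,\dots,H$:
> 1. Compute $Q(s_t,a)=r(s_t,a)+p(\cdot|s_t,a)W$ for all $a$.
> 2. Draw $a_t$ with probability proportional to $\exp(Q(s_t,a)/\eta)$.
> 3. Take $a_t$ and observe $s_{t+1}$.

**Theorem 4 (Performance of $h$-QL).** The loss of $h$-QL satisfies

$$\mathrm{Loss}\le CH\epsilon_V+(C+3A)H^2e^{-\gamma h/4}.$$

The same holds if step 1 uses the estimates of Lemma 5, drawn afresh at each step.

Under stagewise independence, $C$ depends only on $A$ and $q$. The classical $O(H\epsilon_V)$ guarantee then holds with $\epsilon_V$ a *quantile* of the error rather than its maximum.

Sparse sampling [15] to logarithmic depth would have quasi-polynomial cost. Multilevel Monte Carlo [14], applied to Bellman equations in [5], reduces this to a polynomial.

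**Lemma 5 (Sampled Lookahead).** For every fixed $\hat V$ and $s$, one can compute estimates with $\mathbb E|\tilde Q(s,a)-Q(s,a)|\le He^{-\gamma h}$ for all $a$. This takes at most $64(92Ae^\gamma)^{3h}$ simulator calls, all within $h$ steps of $s$.

### 4.3 The Threshold Theorem

**Theorem 6 (Threshold for Planning).** Fix $A\ge2$ and $q\in(0,1)$, and let $\epsilon_V=0$. All constants below depend only on $A$ and $q$.

1. Let $q<q_c(A)$ and $\epsilon\in(0,1/2)$. There is a planner with $\mathrm{Loss}\le\epsilon$ for every MDP and every $\hat V$ satisfying Assumption 1. It looks $O(\log(H/\epsilon))$ steps ahead and makes $(H/\epsilon)^{O(1)}$ simulator calls.
2. Let $q>q_c(A)$. There is $c>0$ with the following property. For every planner making at most $N$ calls, some deterministic MDP and stagewise independent $\hat V$ satisfying Assumption 1 give
$$\mathrm{Loss}\ge\frac H2\Big(1-(N+2)e^{-c\lfloor H/2\rfloor}\Big).$$

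### 4.4 Reducing Small and Large Errors Together

At a somewhat smaller fault rate, we also recover the factor $1/h$ of [12]. Let $q<q_c(A^2)$, and define $\alpha'$, $\gamma'$ and $W'$ by (2) and (5) with $A^2$ in place of $A$. Assume that $h$ divides $H$. At times $t=1,h+1,\dots$, the agent computes a policy attaining $T^hW'(s_t)$ and follows it for $h$ steps. This is the lookahead policy of [12] applied to $W'$, and its total depth is less than $2h$.

**Theorem 7 (Performance of Blockwise Lookahead).** If $\hat V$ is stagewise independent and satisfies Assumption 1 with $q<q_c(A^2)$, then this policy has

$$\mathrm{Loss}\le\frac{2H}{h}\big(\epsilon_V+He^{-\gamma'h}\big).$$

## 5 Optimal Rates and Two-Player Games

Quantile lookahead applies unchanged to zero-sum stochastic games in which players Max and Min move alternately, each with $A$ actions. The operator $T$ then takes a minimum at Min's states.

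Consider any rule that estimates $V^*(s)$ from the model and from $\hat V$ on the first $h$ time steps starting at $s$. Let $\mathcal E_h$ be the smallest worst-case expected absolute error of such a rule. The worst case is over instances of any horizon in which $V^*$ and $\hat V$ take values in $[0,1]$ and Assumption 1 holds with $\epsilon_V=0$. The following is proved in Appendix D.

**Theorem 8 (Optimality of Quantile Lookahead).**

1. For MDPs with $0<q<q_c(A)$, $\ \mathcal E_h=e^{-\gamma h+o(h)}$.
2. For alternating games with $0<q<1/2$, let $\beta=4Aq(1-q)$. If $\beta<1$, then $\mathcal E_h=\beta^{h/2+o(h)}$. If $\beta>1$, then $\inf_h\mathcal E_h>0$.

The first rate is attained by (5), and the second by $W_{k,k}$ with $k=\lfloor(h-1)/2\rfloor$.

**Remark 3 (Minimax Pathology).** When $\beta<1$, pathology is a defect of the minimax backup, since one fixed rule drives the error to zero in every game. When $\beta>1$, no backup rule does so.

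## 6 RTDP without Full Optimism

An agent that acts for many episodes can learn to remove overestimates, so lookahead is needed only against underestimates. We therefore set $i=0$. Applied to a table $\bar V$ in place of $\hat V$, the backup $TW_{0,h-1}$ solves an optimal stopping problem:

$$y(s)=\max_{\pi,\ 1\le\sigma\le h}\mathbb E^\pi\Big[\sum_{l=0}^{\sigma-1}r(s_l,a_l)+\bar V(s_\sigma)\ \Big|\ s_0=s\Big],\tag{6}$$

where $\sigma$ ranges over stopping times.

> **Algorithm 2: RTDP with Optimal Stopping ($h$-RTDP-OS)**
>
> Initialize $\bar V=\hat V$. In each episode, repeat until the horizon is reached:
> 1. At the current state $s$, compute $y(s)$ and a maximizer $(\pi,\sigma)$ of (6).
> 2. Set $\bar V(s)\leftarrow\min\{\bar V(s),y(s)\}$.
> 3. Follow $\pi$ until time $\sigma$.

As in [12], $\mathrm{Regret}(K)=\sum_{k\le K}\big(V^*(s_1^k)-V^{\pi_k}(s_1^k)\big)$, where $\pi_k$ is the policy of episode $k$ and the initial states are arbitrary. Call $s$ *optimistic* if $\hat V(s)\ge V^*(s)$. Dummy states are optimistic. The following is proved in Appendix E.

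**Theorem 9 (Performance of $h$-RTDP-OS).** Fix $\hat V$. Suppose that from every state, $\pi^*$ visits an optimistic state within the next $h$ steps with probability at least $1-\rho$. Then with probability at least $1-\delta$, for all $K$,

$$\mathrm{Regret}(K)\le9\ln(3/\delta)\sum_{s}\big(\hat V(s)-V^*(s)\big)_++\rho H^3K.$$

**Remark 4 (Sparse and Random Initial Errors).** If $\hat V$ is wrong at only $k<h$ states, then $\rho=0$ and the regret is at most $9kH\ln(3/\delta)$. If initial values are drawn independently and each is optimistic with probability at least $1/2$, then Markov's inequality gives $\rho\le|\mathcal S|2^{-h}/\delta$ with probability at least $1-\delta$.

## 7 Discussion and Conclusions

**Small Errors vs. Faults.** The bound of [12] for uniformly small errors improves as $1/h$. Large errors that do not persist along trajectories behave differently. Standard lookahead amplifies them, while quantile lookahead removes them at an exponential rate. Table 1 summarizes the results.

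| Setting | Below the threshold | Above the threshold |
|---|---|---|
| MDP, simulator calls | $\mathrm{poly}(H/\epsilon)$ | $e^{\Omega(H)}$ |
| MDP, value error at depth $h$ | $e^{-\gamma h+o(h)}$ | not studied here |
| Game, value error at depth $h$ | $(4Aq(1-q))^{h/2+o(h)}$ | $\Omega(1)$ |

*Table 1: Results for $\epsilon_V=0$. The threshold is $q=q_c(A)$ for MDPs and $4Aq(1-q)=1$ for games. The two error rates are both upper and lower bounds.*

**Conclusions.** The Bellman equation makes a value function redundant enough for a constant fraction of arbitrary faults to be corrected by logarithmic lookahead. The guarantee requires that faults rarely persist along a trajectory, and Remark 1 shows that some such condition is needed. How well learned value functions meet it is an empirical question. We leave open the behavior exactly at the thresholds, and whether the factor $1/h$ in Theorem 7 can be obtained for all $q<q_c(A)$.

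## References

[1] E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.

[2] S. Banerjee, V. Cohen-Addad, A. Gupta, Z. Li. Graph searching with predictions. *ITCS*, 2023.

[3] A. Barto, S. Bradtke, S. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 1995.

[4] D. Beal. An analysis of minimax. *Advances in Computer Chess 2*, 1980.

[5] C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv, 2023.

[6] D. Bertsekas, J. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[7] L. Boczkowski, U. Feige, A. Korman, Y. Rodeh. Navigating in trees with permanently noisy advice. *ACM Transactions on Algorithms*, 2021.

[8] V. Bulitko, L. Li, R. Greiner, I. Levner. Lookahead pathologies for single agent search. *IJCAI*, 2003.

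[9] A. Delcher, S. Kasif. Improved decision-making in game trees: Recovering from pathology. *AAAI*, 1992.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

[11] E. Dynkin. Game variant of a problem on optimal stopping. *Soviet Mathematics Doklady*, 1969.

[12] Y. Efroni, M. Ghavamzadeh, S. Mannor. Online planning with lookahead policies. *NeurIPS*, 2020.

[13] Y. Efroni, N. Merlis, M. Ghavamzadeh, S. Mannor. Tight regret bounds for model-based reinforcement learning with greedy policies. *NeurIPS*, 2019.

[14] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[15] M. Kearns, Y. Mansour, A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

[16] R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. *SIAM Journal on Control and Optimization*, 2007.

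[17] D. Nau. An investigation of the causes of pathology in games. *Artificial Intelligence*, 1982.

[18] A. Panconesi, A. Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 1997.

[19] J. Pearl. On the nature of pathology in game searching. *Artificial Intelligence*, 1983.

[20] T. Richardson, A. Shokrollahi, R. Urbanke. Design of capacity-approaching irregular low-density parity-check codes. *IEEE Transactions on Information Theory*, 2001.

[21] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[22] M. Saks, A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

## A Properties of Quantile Lookahead

**Proof of Lemma 1.** We prove both claims by induction on $i+j$.

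(i) The number $W_{i,j}(s)$ equals either $\hat V(s)$ or a finite backup $TW_{i',j'}(s)$ with $i'+j'=i+j-1$. The former is within $H$ of $V^*(s)$. So is the latter, by (1) and the induction hypothesis.

(ii) The lower bound is immediate from (4), and so is the upper bound if $i=0$ or $j=0$. Otherwise, the induction hypothesis gives $W_{i,j-1}\le TW_{i-1,j-1}\le W_{i-1,j}$. By monotonicity, $TW_{i,j-1}\le TW_{i-1,j}$. Both arguments of the maximum in (4) are thus at most $TW_{i-1,j}$. ∎

**Proof of Theorem 2.** Conditioning on the first transition gives

$$\Phi_{i,j}(s)=\begin{cases}P^+\Phi_{i-1,j}(s)&s\in B^+\\P^+\Phi_{i,j-1}(s)&s\notin B^+,\end{cases}\qquad
\Psi_{i,j}(s)=\begin{cases}P^-\Psi_{i,j-1}(s)&s\in B^-\\P^-\Psi_{i-1,j}(s)&s\notin B^-,\end{cases}\tag{7}$$

where $\Phi_{-1,j}=\Psi_{i,-1}=1$ and $\Phi_{i,-1}=\Psi_{-1,j}=0$.

We use induction on $i+j$. For $i',j'\ge0$ with $i'+j'=i+j-1$, the induction hypothesis and (1) give

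$$-\epsilon_V-HP^-\Psi_{i',j'}\le TW_{i',j'}-V^*\le\epsilon_V+HP^+\Phi_{i',j'}.\tag{8}$$

*Upper bound.* Let $s\in B^+$. If $i=0$, then $\Phi_{i,j}(s)=1$ and Lemma 1(i) suffices. If $i\ge1$, then $W_{i,j}(s)\le TW_{i-1,j}(s)$ by Lemma 1(ii), and we apply (8) and (7).

Now let $s\notin B^+$. By (4), $W_{i,j}(s)\le\max\{\hat V(s),TW_{i,j-1}(s)\}$. The first term is at most $V^*(s)+\epsilon_V$. The second is $-\infty$ if $j=0$, and is otherwise bounded as required by (8) and (7).

*Lower bound.* Let $s\in B^-$. If $j=0$, then $\Psi_{i,j}(s)=1$ and Lemma 1(i) suffices. If $j\ge1$, then $W_{i,j}(s)\ge TW_{i,j-1}(s)$, and we apply (8) and (7).

Now let $s\notin B^-$. By (4), $W_{i,j}(s)\ge\min\{\hat V(s),TW_{i-1,j}(s)\}$. The first term is at least $V^*(s)-\epsilon_V$. The second is $+\infty$ if $i=0$, and is otherwise bounded as required by (8) and (7).

For $i=j=0$ these arguments do not use (8), which proves the base case. ∎

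## B Performance under Random Faults

Fix $h$ states from distinct time steps, and let $Z$ be the number of faulty ones. For $\theta\ge0$, expanding the product and using Assumption 1 gives, as in [18],

$$\mathbb Ee^{\theta Z}=\mathbb E\prod_s\big(1+(e^\theta-1)\mathbf 1\{s\in B\}\big)\le\big(1+(e^\theta-1)q\big)^h.$$

The right side is the moment generating function of a binomial. Chernoff's method therefore yields

$$\Pr(Z\ge xh)\le e^{-h\,\mathrm{kl}(x,q)},\qquad q\le x<1.\tag{9}$$

**Proof of Theorem 3.** The trajectory of $\pi^*$ from $s$ is independent of $\hat V$, and $j+1>\alpha h$. By (9),

$$\mathbb E\Psi_{i,j}(s)\le e^{-h\,\mathrm{kl}(\alpha,q)}.\tag{10}$$

Under any policy, a trajectory with $h-1$ actions is at most $A^{h-1}$ times as likely as under the uniformly random policy. The trajectory of the uniform policy is independent of $\hat V$, and $i+1=h-j\ge(1-\alpha)h$. By (9),

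$$\mathbb E\Phi_{i,j}(s)\le A^{h-1}e^{-h\,\mathrm{kl}(1-\alpha,q)}.\tag{11}$$

By (2) and (3), both bounds are at most $e^{-\gamma h}$. Theorem 2 gives $(|W-V^*|-\epsilon_V)_+\le H(\Phi_{i,j}+\Psi_{i,j})$, which completes the proof. ∎

**Proof of Theorem 4.** Let $\tilde Q$ denote the exact or sampled values used by the algorithm. Call a step at $s$ *bad* if $\max_a|\tilde Q(s,a)-Q^*(s,a)|>\kappa$, and *good* otherwise. Let $b(s)$ be the probability, given $\hat V$, that a step at $s$ is bad.

*A fixed state.* By Theorem 3, Jensen's inequality and Lemma 5,

$$\mathbb E\big(|\tilde Q(s,a)-Q^*(s,a)|-\epsilon_V\big)_+\le3He^{-\gamma h}.$$

Markov's inequality and a union bound over actions give

$$\mathbb E\,b(s)\le3Ae^{-3\gamma h/4}.\tag{12}$$

*The visited states.* Let $\pi^\eta(a|s)\propto\exp(Q^*(s,a)/\eta)$. This policy does not depend on $\hat V$. On a good step, the algorithm selects $a$ with probability at most $e^{2\kappa/\eta}\pi^\eta(a|s)$.

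Fix $t$, and let $u=\max\{1,t-m+1\}$. If $t$ is the first bad step, then steps $u,\dots,t-1$ are good. There are fewer than $m$ of them, so

$$\Pr(t\text{ is the first bad step}\mid\hat V)\le e^{2m\kappa/\eta}\sum_{s'\in\mathcal S_u}\sum_{s\in\mathcal S_t}\Pr(s_u=s'\mid\hat V)\ {\Pr}^{\pi^\eta}(s_t=s\mid s_u=s')\ b(s).$$

The factors $\Pr(s_u=s'\mid\hat V)$ and $b(s)$ are independent. Indeed, if $u=1$, the first is constant. If $u>1$, then $m=h$ and $\hat V$ is stagewise independent. In that case the actions before time $u$ read $\hat V$ only at times up to $u-1+h=t$, while $b(s)$ depends only on times $t+1,\dots,t+h$.

Take expectations, and use (12) and $2m\kappa/\eta=\gamma h/2$. The probability that $t$ is the first bad step is at most $3Ae^{-\gamma h/4}$.

*The loss.* We have $\mathrm{Loss}=\mathbb E\sum_t\big(V^*(s_t)-Q^*(s_t,a_t)\big)$. The softmax average of $\tilde Q(s_t,\cdot)$ is within $\eta\ln A$ of its maximum. A good step thus contributes at most $2\kappa+\eta\ln A=C\kappa$ in conditional expectation. From the first bad step $t$ onward, the conditional expectation of the remaining sum is $V^*(s_t)$ minus the expected remaining reward, which is at most $H$. Hence

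$$\mathrm{Loss}\le HC\kappa+3AH^2e^{-\gamma h/4}.$$

Substituting $\kappa$ proves the claim. ∎

**Proof of Theorem 7.** Let $\Phi$ and $\Psi$ be the functions of Theorem 2 for $W'$. Inequalities (10) and (11) hold with $\alpha'$, and $\mathrm{kl}(1-\alpha',q)=\gamma'+2\ln A$. So at every fixed state,

$$\mathbb E\Psi\le e^{-\gamma'h},\qquad\mathbb E\Phi\le A^{-h}e^{-\gamma'h}.$$

Condition on $\hat V$, and consider a block that starts at $s_t=s$ and follows the policy $\pi$. Its contribution to the loss is

$$\begin{aligned}
V^*(s)-\mathbb E^\pi\Big[\sum_{l=t}^{t+h-1}r(s_l,a_l)+V^*(s_{t+h})\Big]
&=(V^*-T^hW')(s)+\mathbb E^\pi\big[(W'-V^*)(s_{t+h})\big]\\
&\le2\epsilon_V+H\,\mathbb E^{\pi^*}\Psi(s_{t+h})+HA^h\,\mathbb E^{\mathrm{unif}}\Phi(s_{t+h}).
\end{aligned}$$

The inequality uses (1) applied $h$ times, Theorem 2, and comparison with the uniform policy.

For fixed $s$, the right side has expectation at most $2\epsilon_V+2He^{-\gamma'h}$. It depends on $\hat V$ only at times $t+h,\dots,t+2h-1$. The earlier blocks read $\hat V$ only up to time $t+h-1$, so $s_t$ is independent of these values. Summing over the $H/h$ blocks completes the proof. ∎

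## C Sample Complexity on the Two Sides of the Threshold

**Proof of Lemma 5.** Let $\sigma_d=2H(92A)^{d/2}$ and $c_d=(36A)^d$. We prove the following by induction on $d=i+j$. For every state $s$ and integer $n\ge0$, there is an estimator $Y_n(s)$ of $W_{i,j}(s)$ with root mean squared error at most $\sigma_d2^{-n}$ that uses at most $c_d6^n$ calls. For $d=0$, return $\hat V(s)$.

For $d\ge1$, recursion (4) expresses $W_{i,j}(s)$ as a function of at most $2A$ expectations $p(\cdot|s,a)U$, with $U\in\{W_{i-1,j},W_{i,j-1}\}$. This function is 1-Lipschitz in the maximum norm.

Let $Y_l$ be the estimators of $U$, and put $Y_{-1}=0$. Since $|U|\le2H$ by Lemma 1, the error bound also holds for $l=-1$. For each $l=0,\dots,n$, average $5^{n-l}$ independent copies of $Y_l(s')-Y_{l-1}(s')$, where $s'\sim p(\cdot|s,a)$. Estimate $p(\cdot|s,a)U$ by the sum of these independent averages.

The expectations telescope, so the bias is at most $\sigma_{d-1}2^{-n}$. A difference at level $l$ has second moment at most $9\sigma_{d-1}^24^{-l}$. The variance is therefore at most

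$$9\sigma_{d-1}^2\sum_{l=0}^n4^{-l}5^{l-n}\le45\,\sigma_{d-1}^24^{-n}.$$

Each of the at most $2A$ inputs has mean squared error at most $46\sigma_{d-1}^24^{-n}$. The output thus has mean squared error at most $92A\sigma_{d-1}^24^{-n}=\sigma_d^24^{-n}$. The number of calls is at most

$$2A\sum_{l=0}^n5^{n-l}\big(1+2c_{d-1}6^l\big)\le36Ac_{d-1}6^n=c_d6^n.$$

This completes the induction.

For $W$ we have $d=h-1$. One more averaging step estimates all the values $Q(s,a)$ with root mean squared error at most $\sigma_h2^{-n}$, using at most $c_h6^n$ calls. Take the least $n$ with $\sigma_h2^{-n}\le He^{-\gamma h}$. Then $2^n\le4(92A)^{h/2}e^{\gamma h}$, and $c_h6^n\le c_h(2^n)^3\le64(92Ae^\gamma)^{3h}$. ∎

**Proof of Theorem 6.** *Claim 1.* Apply Theorem 4 with $m=H$ and sampled values. Then $C\le2+4H\ln A/\gamma$, so the loss is at most $\epsilon$ for

$$h=\Big\lceil\frac4\gamma\ln\frac{(2+3A+4H\ln A/\gamma)H^2}{\epsilon}\Big\rceil.$$

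By Lemma 5, an episode uses at most $64H(92Ae^\gamma)^{3h}=(H/\epsilon)^{O(1)}$ calls.

*Claim 2.* Assumption 1 becomes weaker as $q$ grows, so we may assume $q_c(A)<q<1/2$. Then $D:=(1-2q)\lambda<\ln A$.

Let $n=\lfloor H/2\rfloor$ and $R=H-n\ge H/2$. The first $n$ actions descend a complete $A$-ary tree. Each leaf begins a chain that lasts for the remaining $R$ steps. The chain of one uniformly random leaf $x^*$ pays $1$ per step, and all other rewards are zero. Within the tree, $V^*=R$ on the path to $x^*$ and $V^*=0$ elsewhere.

At each non-root node of the tree, independently with probability $q$, let $\hat V$ take the wrong one of the values $0$ and $R$. Let $\hat V=V^*$ otherwise. This $\hat V$ is stagewise independent and satisfies Assumption 1.

Give the planner the tree and all its $\hat V$ values for free, and fix its random seed. A call now reveals at most whether one leaf is $x^*$. Run the planner with every such answer negative. Let $L$ consist of the leaves it tests and the leaf it enters. Then $|L|\le N+1$, and $L$ is a function of the $\hat V$ values on the tree. If $x^*\notin L$, the planner earns nothing.

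Let $\mathbb P_x$ be the law of these values when $x^*=x$. Let $\mathbb P_\emptyset$ be the law under which each equals $R$ independently with probability $q$. If $Z_x$ is the number of zeros on the path to $x$, then

$$\frac{d\mathbb P_x}{d\mathbb P_\emptyset}=e^{\lambda(n-2Z_x)}.$$

Set $\xi=(\ln A-D)/(4\lambda)$. Under $\mathbb P_x$, the count $Z_x$ is binomial with parameters $n$ and $q$. Hoeffding's inequality gives $\mathbb P_x(Z_x\le(q-\xi)n)\le e^{-2\xi^2n}$. Outside this event, the likelihood ratio is at most $e^{n(D+2\xi\lambda)}$. Therefore

$$\Pr(x^*\in L)\le e^{-2\xi^2n}+A^{-n}e^{n(D+2\xi\lambda)}\sum_x\mathbb P_\emptyset(x\in L)\le e^{-2\xi^2n}+(N+1)e^{-n(\ln A-D)/2}.$$

Let $c=\min\{2\xi^2,(\ln A-D)/2\}$. Averaged over the seed and $x^*$, the loss is at least $R\big(1-(N+2)e^{-cn}\big)$. Some fixed $x^*$ has at least this loss. Since the loss is nonnegative and $R\ge H/2$, the claim follows. ∎

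## D Optimal Error Exponents

**Proof of Theorem 8, upper bounds.** The factor $H$ in Lemma 1 and Theorem 2 enters only as a bound on $|\hat V-V^*|$, so here it can be replaced by $1$. For MDPs, Theorem 3 then gives $\mathcal E_h\le2e^{-\gamma h}$.

For games, exchange the definitions of $P^+$ and $P^-$ at Min's states. There, $P^+$ uses Min's optimal action and $P^-$ maximizes over actions. Inequalities (1) still hold and $T$ is still monotone, so Appendix A applies verbatim. Now $\Phi$ maximizes over Max's policies while Min plays optimally, and $\Psi$ does the reverse.

A window of $2k+1$ states contains $k$ moves of each player. Comparing the free player with the uniform policy and using (9) with $x=1/2$ gives

$$\mathbb E\Phi_{k,k}(s),\ \mathbb E\Psi_{k,k}(s)\le A^k\big(4q(1-q)\big)^{(2k+1)/2}\le\beta^k.$$

Hence $\mathcal E_h\le2\beta^{\lfloor(h-1)/2\rfloor}$. ∎

For the lower bounds, we combine the hard distribution of Saks and Wigderson [22] with an erasure argument modeled on the stability analysis of iterative decoding [20].

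Take a complete $A$-ary tree of depth $h$. In the MDP case all levels belong to Max. In the game case the levels alternate, starting with Max. Given a root value $b\in\{0,1\}$, assign values from the top down:

- A Max node of value $0$ has all children $0$. A Max node of value $1$ has one uniformly random child $1$ and the others $0$.
- Min nodes follow the same rule with $0$ and $1$ exchanged.

Nodes at depth $h$ pay their value, and there are no other rewards. The assigned values then equal $V^*$. Obtain $\hat V$ by flipping each value independently with probability $q$.

The visible part of the model does not depend on $b$. Let $\mathbb P_b^h$ be the law of $\hat V$ at depths $0,\dots,h-1$, and define the *overlap*

$$\omega_h=\sum_y\min\{\mathbb P_0^h(y),\mathbb P_1^h(y)\}.$$

Taking $b$ uniform shows that $\mathcal E_h\ge\omega_h/2$. Processing an observation cannot decrease the overlap. In particular $\omega_h$ is non-increasing in $h$, and $\omega_0=1$.

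Fix an even $n\ge2$. Let $n_+$ and $n_-$ be the numbers of Max and Min levels among the first $n$. Let $\mu_b$ be the law of $n$ independently flipped copies of the bit $b$, and set

$$g_n=\sum_{y\in\{0,1\}^n}\min\{A^{n_-}\mu_1(y),\ A^{n_+}\mu_0(y)\}.$$

**Lemma 10.** For all $h\ge0$ and $0\le w\le\omega_h$, we have $\omega_{n+h}\ge g_n\,w(1-w)^{A^n}$.

*Proof.* Since $w\le\omega_h$, we can write $\mathbb P_b^h=w\nu+(1-w)\nu_b$ for probability laws $\nu,\nu_0,\nu_1$.

Consider a new observation. It contains $\hat V$ at depths less than $n$. It also contains the true value of each node at depth $n$, erased independently with probability $w$. The original observation can be simulated from it: use $\nu$ for the subtree of an erased node, and $\nu_v$ for the subtree of a node with revealed value $v$. So it suffices to bound the overlap of the new observation from below.

Call a node $z$ at depth $n$ *pivotal* if every child hanging off the path to $z$ has value $0$ when its parent is a Max node, and $1$ when its parent is a Min node. This event is determined by the values of the other nodes at depth $n$. Under our distribution, it holds exactly when every node on the path has the root's value. Its probability is $A^{-n_+}$ if $b=1$, and $A^{-n_-}$ if $b=0$.

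Consider the outcomes in which $z$ is pivotal and is the only erased node. Given this event, the observations off the path have the same law for $b=0$ and $b=1$. They are independent of the $n$ observations on the path, which have law $\mu_b$. These outcomes contribute

$$w(1-w)^{A^n-1}\sum_y\min\{A^{-n_+}\mu_1(y),\ A^{-n_-}\mu_0(y)\}$$

to the overlap. The $A^n$ choices of $z$ give disjoint sets of outcomes. Summing over them proves the lemma. ∎

**Proof of Theorem 8, lower bounds.** Choose $w_n\in(0,1)$ with $(1-w_n)^{A^n}=1/2$, and let $\theta_n=\min\{1,g_n/2\}$. Lemma 10 gives $\omega_{n+h}\ge\theta_n\min\{\omega_h,w_n\}$. By induction and monotonicity,

$$\omega_h\ge w_n\,\theta_n^{\lceil h/n\rceil}.\tag{13}$$

For MDPs, $n_+=n$ and $n_-=0$. Keep only the strings with $\lceil\alpha n\rceil$ zeros, on which both $\mu_0$ and $\mu_1$ are constant. By Stirling's formula, their total mass is $e^{-n\,\mathrm{kl}(\alpha,q)+o(n)}$ under $\mu_1$, and $e^{-n\,\mathrm{kl}(1-\alpha,q)+o(n)}$ under $\mu_0$. By (3), $g_n\ge e^{-\gamma n-o(n)}$.

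For games, $n_+=n_-=n/2$. Keeping the strings with $n/2$ zeros gives

$$g_n\ge A^{n/2}\binom{n}{n/2}\big(q(1-q)\big)^{n/2}\ge\frac{\beta^{n/2}}{n+1}.$$

By (13), $\liminf_h\frac1h\ln\omega_h\ge\frac1n\ln\theta_n$ for every even $n$. Letting $n\to\infty$ gives the two stated exponents. If $\beta>1$, then $\theta_n=1$ for some $n$, and (13) gives $\mathcal E_h\ge w_n/2$ for all $h$. ∎

## E RTDP with Optimal Stopping

We use the following bound from [13], stated as Theorem 1 in [12]. Let $(X_k,\mathcal F_k)_{k\ge0}$ be an adapted, non-increasing, nonnegative process with constant $X_0$. Then with probability at least $1-\delta$, for all $K$,

$$\sum_{k=1}^K\big(X_{k-1}-\mathbb E[X_k\mid\mathcal F_{k-1}]\big)\le9X_0\ln(3/\delta).\tag{14}$$

**Proof of Theorem 9.** *Backups are nearly optimistic.* All entries of $\bar V$ remain nonnegative. We claim that every backup at a state $s\in\mathcal S_t$ satisfies

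$$y(s)\ge V^*(s)-\rho H(H+1-t).$$

We use induction over the backups in the order they are made. By the induction hypothesis, each optimistic state $s'$ at a time after $t$ currently has $\bar V(s')\ge V^*(s')-\rho H(H-t)$. Every state has $\bar V(s')\ge V^*(s')-H$. In (6), follow $\pi^*$ and stop at the first optimistic state, or after $h$ steps if there is none. The second case has probability at most $\rho$. Optional stopping gives $y(s)\ge V^*(s)-\rho H(H-t)-\rho H$, as claimed. Thus $y(s)\ge V^*(s)-\Delta$ always holds, with $\Delta=\rho H^2$.

*The gap in one episode.* Let $\bar V^k$ be the table after episode $k$. Let $\mathcal F_{k-1}$ contain the first $k-1$ episodes and $s_1^k$. Let $z_0=s_1^k,z_1,\dots,z_M$ be the states backed up in episode $k$, so that $M\le H-1$.

A backup reads only later time steps, so all backups of this episode use $\bar V^{k-1}$. Each $y(z_l)$ is the conditional expectation of the reward until the next stop plus $\bar V^{k-1}$ at that stop. Summing over $l$ gives

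$$y(z_0)-V^{\pi_k}(s_1^k)=\mathbb E\Big[\sum_{l=1}^M\big(\bar V^{k-1}(z_l)-y(z_l)\big)\ \Big|\ \mathcal F_{k-1}\Big].\tag{15}$$

At each of these states, $\bar V^k=\min\{\bar V^{k-1},y\}$, and

$$\bar V^{k-1}-y\le(\bar V^{k-1}-V^*)_+-(\bar V^k-V^*)_++\Delta.\tag{16}$$

Indeed, if $y\ge\bar V^{k-1}$, the left side is nonpositive and the right side is $\Delta$. Otherwise $\bar V^k=y$, and (16) follows from $(y-V^*)_+-(y-V^*)\le\Delta$.

*Summing over episodes.* The process $X_k=\sum_s(\bar V^k(s)-V^*(s))_+$ is nonnegative and non-increasing. Combining (15), (16) and $V^*(z_0)\le y(z_0)+\Delta$ gives

$$V^*(s_1^k)-V^{\pi_k}(s_1^k)\le X_{k-1}-\mathbb E[X_k\mid\mathcal F_{k-1}]+H\Delta.$$

Summing over $k$ and applying (14) completes the proof. ∎
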